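\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\D{{\mathcal D}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf Lower Bounds on Derivatives of Costa's\\ Differential Entropy without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $X$ be an $n$-dimensional random vector with variance $\sigma^2$ per coordinate, and let $X_t$ be $X$ plus independent Gaussian noise of variance $t$. Put $D_m=(-1)^{m+1}(\d^m/\d t^m)H(X_t)$, and let $G_m$ be its value for isotropic Gaussian $X$. Guo, Yuan and Gao proved the inequality $C_3(m,n):D_m\ge G_m/n$ for $(m,n)=(3,2),(3,3),(3,4),(4,2)$ when $X_t$ is log-concave. We improve this in three ways. First, $C_3(3,n)$ holds for $2\le n\le6$ and all $t>0$ with no log-concavity assumption. Second, McKean's sharp bound $D_m\ge G_m$ holds for $m=3,4$ and all $n$ whenever the Hessian of the log-density of $X_t$ is at most $2/(\sigma^2+t)$. Third, for all $m$, $n$ and $X$, the quantity $t^m|D_m-G_m|$ is at most a constant depending on $m$ times $n\eps(n+\log\frac1\eps)^{(m-1)/2}$, where $\eps=\min(1,\sigma^2/t)$. For $m\ge3$ and large $n+\log\frac1\eps$, this is the exact order of the worst deficit in McKean's bound. In particular, for $n\ge2$, $C_3(m,n)$ holds for every $X$ after a time of order $n^{(m-1)/2}\sigma^2$, and this order is optimal as $n\to\infty$ for each $m\ge3$.
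\end{abstract}

\section{Introduction}

Costa~\cite{Costa} sharpened Shannon's entropy power inequality in the case where one summand is Gaussian. His work leads to the study of the higher derivatives of entropy along the heat flow.

Let $X$ be a random vector in $\R^n$ with $\E|X-\E X|^2=n\sigma^2\in(0,\infty)$. We do not require $X$ to have a density. For $t>0$ let $X_t=X+Z_t$, where $Z_t\sim N(0,tI_n)$ is independent of $X$, and let $p_t$ be the density of $X_t$. {\em Costa's differential entropy} is $H(X_t)=-\int p_t\log p_t$. We write
\[
D_m=(-1)^{m+1}\frac{\d^m}{\d t^m}H(X_t),\qquad G_m=\frac{n\,(m-1)!}{2(\sigma^2+t)^m},
\]
so that $D_m=G_m$ for $X\sim N(0,\sigma^2I_n)$. Three lower bounds for $D_m$ have been proposed.

\medskip
\textbf{Conjecture 1} (Cheng--Geng~\cite{CG}). $C_1(m,n)$: $D_m\ge0$.

\textbf{Conjecture 2} (McKean~\cite{McKean}). $C_2(m,n)$: $D_m\ge G_m$.

\textbf{Conjecture 3} (Guo--Yuan--Gao~\cite{GYG}). $C_3(m,n)$: $D_m\ge G_m/n$.
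\medskip

For general $X$, the inequalities $C_1(3,1)$ and $C_1(4,1)$ were proved in~\cite{CG}, $C_1(3,n)$ for $n\le4$ in~\cite{GYG0}, and $C_2(1,n)$ and $C_2(2,n)$ in~\cite{GYG}. More is known under log-concavity. Toscani~\cite{Toscani} treated order three for the entropy power. Zhang, Anantharam and Geng~\cite{ZAG} proved $C_2(m,1)$ for $m\le5$, and Wang~\cite{Wang} proved $C_1(m,n)$ for $m\le5$ and all $n$. The main result of~\cite{GYG} is that $C_3(3,2)$, $C_3(3,3)$, $C_3(3,4)$ and $C_3(4,2)$ hold when $p_t$ is log-concave.

None of the conjectures holds in full. Gu and Sellke~\cite{GS} disproved $C_1(5,1)$, and Conjecture 1 fails at some order even for log-concave laws~\cite{GS,ZFGW2}. The Fisher information $J=2D_1$ need not be log-convex in $t$ when $n\ge2$~\cite{ZFGW1}. For $n=2$, improving on~\cite{LG}, Abu-Ajamieh and Huo~\cite{AH} showed that the best constant in $JJ''\ge c(J')^2$ lies between $0.9267$ and $0.9418$. Together with $-J'\ge J^2/n$, such an inequality gives $D_3\ge\frac c2G_3$. Even the best $c$ therefore falls short of $C_3(3,2)$.

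In this paper we ask which lower bounds survive without log-concavity. The answers are collected in Table~\ref{tab1}. Its first row removes the hypothesis from the three third order results of~\cite{GYG}, improves two of the constants, and adds two dimensions. Its second row contains all four results of~\cite{GYG}, with the sharp constant, in every dimension, and under a weaker hypothesis. The last row holds at every order. For $m\ge3$ and large $\Lambda$, its correction to McKean's bound is optimal up to a factor depending only on $m$.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
Theorem & $m$ & $n$ & Condition on $p_t$ & Lower bound for $D_m$\\
\hline
\ref{th-3} & $3$ & $2,3,4,5,6$ & none & $\frac12G_3,\ \frac25G_3,\ \frac12G_3,\ \frac15G_3,\ \frac6{25}G_3$\\[2pt]
\ref{th-4} & $3,4$ & all & $\nabla^2\log p_t\preceq\frac{2}{\sigma^2+t}I_n$ & $G_m$\\[2pt]
\ref{th-all} & all & all & none & $G_m-K_m\,n\eps\Lambda^{(m-1)/2}t^{-m}$\\
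\hline
\end{tabular}
\caption{The results. Here $\eps=\min(1,\sigma^2/t)$ and $\Lambda=n+\log(1/\eps)$.}
\label{tab1}
\end{table}

For $m=3,4$ we follow the scheme of \cite{CG,ZAG,GYG}: add terms of integral zero until the integrand can be bounded pointwise. Those papers use polynomial terms, and \cite{AH} uses rational ones. Ours involve positive parts, and the resulting certificates can be checked by hand.

For general $m$ we estimate derivatives of the minimum mean square error (MMSE). Formulas for these derivatives are given in~\cite{GWSV,Nguyen}, and dimension dependent bounds for the first derivative in~\cite{Dytso}. Our examples use two familiar threshold phenomena: that of sparse two-point priors~\cite{DJHS}, and that of random codes at capacity~\cite{MGS,PPV}.

Section 2 sets up the proof procedure. Sections 3, 4 and 5 prove the three rows of Table~\ref{tab1}, and Section 6 concludes.

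\section{Proof Procedure}

\subsection{Notations}
We write $\nabla^2$ for the Hessian and $\Delta$ for the Laplacian. Matrices and tensors carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. For a function $f$ on $\R^n$, $\E f$ means $\int fp_t$. Put $x_\pm=\max(\pm x,0)$, and extend this to symmetric matrices through their eigenvalues. Let
\[
s=\nabla\log p_t,\qquad A=-\nabla^2\log p_t,\qquad \delta F=\operatorname{div}F+s\cdot F,\qquad Lf=\delta(\nabla f).
\]
The operator $L$ acts entrywise on vectors and matrices. De Bruijn's identity and the Cram\'er--Rao inequality read
\begin{equation}\label{eq-J}
2D_1=J=\E|s|^2=\E\tr A,\qquad J\ge\frac{n}{\sigma^2+t}.
\end{equation}

\subsection{The proof procedure}
For $m=3,4$ the proofs have three steps. In step 1, we express $D_m$ as an expectation. The formulas below are standard consequences of the calculus of iterated gradients; compare \cite{Ledoux,Toscani,Wang}.

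\begin{lemma}\label{lm-form}
We have
\begin{align}
2D_3&=\E\big[|\nabla A|^2+2\tr A^3\big]=\E\big[|Ls|^2+\tr A^3\big],\label{eq-D3}\\
2D_4&=\E\big[|LA|^2-\tfrac{11}2\langle A^2,LA\rangle+6\tr A^4\big].\label{eq-D4}
\end{align}
\end{lemma}

In step 2, we add constraints of the following kind.

\begin{lemma}\label{lm-con}
Let $F$ be a locally Lipschitz vector field. If $|F|$ and $|\nabla F|$ are bounded almost everywhere by a polynomial in $s$ and its derivatives, then $\E\,\delta F=0$.
\end{lemma}

In step 3, we bound the new integrand from below by a nondecreasing convex function of $\tr A$, and apply Jensen's inequality and \eqref{eq-J}.

\subsection{Proofs of Lemmas \ref{lm-form} and \ref{lm-con}}
Each ratio $\partial^\alpha p_t/p_t$ is the conditional expectation, given $X_t$, of a Hermite polynomial in $Z_t$. Hence every polynomial in $s$ and its derivatives has finite absolute moments, locally uniformly in $t>0$. In Lemma~\ref{lm-con}, both $p_tF$ and $\operatorname{div}(p_tF)=p_t\,\delta F$ are therefore integrable, and the lemma follows by a cutoff. The same moment bounds and Fubini's theorem justify the differentiations in $t$ below.

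Let $\D=\partial_t-\frac12\Delta-s\cdot\nabla$. The heat equation $\partial_tp_t=\frac12\Delta p_t$ and $\E Lf=0$ give $\frac{\d}{\d t}\E f=\E\,\D f$ and $\D s=0$. Moreover,
\[
\D(fg)=f\D g+g\D f-\nabla f\cdot\nabla g,\qquad \D\partial_kf=\partial_k\D f-\textstyle\sum_lA_{kl}\partial_lf.
\]
It follows that $\D A=-A^2$ and $\D\partial_kA=-\partial_k(A^2)-\sum_lA_{kl}\partial_lA$. The tensor $\nabla A$ is symmetric, so
\[
W:=\textstyle\sum_k\tr(A\,\partial_kA\,\partial_kA)=\sum_{k,l}A_{kl}\langle\partial_kA,\partial_lA\rangle .
\]
We obtain
\begin{align*}
-\D\tr A&=|A|^2, & -\D|A|^2&=|\nabla A|^2+2\tr A^3,\\
-\D\tr A^3&=3W+3\tr A^4, & -\D|\nabla A|^2&=|\nabla^2A|^2+6W.
\end{align*}
This proves the first equality in \eqref{eq-D3}, and also $2D_4=\E[|\nabla^2A|^2+12W+6\tr A^4]$. Bochner's formula $\E(Lf)^2=\E[|\nabla^2f|^2+\nabla f\cdot A\nabla f]$, applied to the entries of $s$ and of $A$, gives
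\[
\E|Ls|^2=\E[|\nabla A|^2+\tr A^3],\qquad \E|LA|^2=\E[|\nabla^2A|^2+W].
\]
Since $\E\langle A^2,LA\rangle=-2\E W$, Lemma~\ref{lm-form} follows.\qed

\section{Proof of $C_3(3,n)$ for $2\le n\le6$ without the log-concave condition}

\begin{theorem}\label{th-3}
Let $(\theta_2,\theta_3,\theta_4,\theta_5,\theta_6)=(\frac12,\frac25,\frac12,\frac15,\frac6{25})$. For $2\le n\le6$, every $X$ in $\R^n$ with finite variance, and every $t>0$,
\[
D_3\ \ge\ \theta_n\frac{J^3}{n^2}\ \ge\ \theta_nG_3 .
\]
In particular, $C_3(3,n)$ holds for $2\le n\le6$.
\end{theorem}

The second inequality follows from \eqref{eq-J}. We prove the first for $n=4,6$ and then deduce the other cases.

\subsection{Compute $D_3$}
Put
\[
r=|s|^2,\qquad b=\tr A,\qquad \zeta=-As,\qquad \xi=Ls .
\]
Then $\nabla r=2\zeta$, $\nabla b=\zeta-\xi$, $\delta s=r-b$ and $\delta\zeta=\xi\cdot s+|A|^2$. The product rule gives
\begin{align*}
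\delta(A^2s)&=\xi\cdot\zeta+\tfrac12s\cdot\nabla|A|^2-\tr A^3,\\
\delta(|A|^2s)&=s\cdot\nabla|A|^2+(r-b)|A|^2,\\
\delta((r-b)\zeta)&=(\xi+\zeta)\cdot\zeta+(r-b)(\xi\cdot s+|A|^2).
\end{align*}
Adding these constraints, with coefficients $1,-\frac12,\frac12$, to the last integrand in \eqref{eq-D3}, we get
\begin{equation}\label{eq-red}
2D_3=\E\Big[|\xi|^2+\tfrac32\,\xi\cdot\zeta+\tfrac12|\zeta|^2+\tfrac12(r-b)\,\xi\cdot s\Big].
\end{equation}

\subsection{The piecewise polynomial constraints}
Let $v=b/r$ and
\[
F=r\gamma(v)\,\zeta+r^2h(v)\,s,
\]
where $\gamma$ and $h$ are the continuous functions in Table~\ref{tab2}. All decimals in this section are exact.

\begin{table}[ht]
\centering
\begin{tabular}{lllllll}
\hline
Piece & Range & $w$ & $n$ & $\gamma$ & $h$ & $d$\\
\hline
I & $v\le0.3$ & $v$ & $4,6$ & $0.06$ & $0.14-0.12w$ & $0.0575$\\
II & $0.3\le v\le0.5$ & $v-0.3$ & $4$ & $0.06+0.7w$ & $0.104-0.05w+0.4w^2$ & $0.74$\\
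 & & & $6$ & $0.06+0.7w$ & $0.104-0.075w+0.4w^2$ & $0.74$\\
III & $v\ge0.5$ & $v-0.5$ & $4$ & $0.2+1.5w$ & $0.11+0.3w+0.3w^2$ & $0.9$\\
 & & & $6$ & $0.2+w$ & $0.105+0.175w+0.153w^2$ & $0.8375$\\
\hline
\end{tabular}
\caption{The functions $\gamma$ and $h$, and the coefficient $d$ of \eqref{eq-coef}.}
\label{tab2}
\end{table}

The coefficients $r\gamma(v)$ and $r^2h(v)$ are polynomials in $r$, $b$, $(b-0.3r)_+$ and $(b-0.5r)_+$. So $F$ is defined everywhere and Lemma~\ref{lm-con} applies. The functions $r$, $b-0.3r$ and $b-0.5r$ are real analytic and have nonzero means. Their zero sets are therefore null, and we work outside them.

Let $\Phi$ be the integrand of \eqref{eq-red} plus $\delta F$, so that $2D_3=\E\Phi$. From $r\nabla v=(1-2v)\zeta-\xi$ we find
\begin{align*}
\delta F={}&[2\gamma+(1-2v)\gamma']\,|\zeta|^2-\gamma'\,\xi\cdot\zeta+r\gamma\,(\xi\cdot s+|A|^2)\\
&+r[4h+(1-2v)h']\,\zeta\cdot s-rh'\,\xi\cdot s+r^3(1-v)h .
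\end{align*}
Define
\begin{equation}\label{eq-coef}
\begin{aligned}
a_1&=\tfrac32-\gamma', & d&=\tfrac12+2\gamma+(1-2v)\gamma'-\tfrac14a_1^2,\\
a_2&=\tfrac12(1-v)+\gamma-h',\qquad & f&=4h+(1-2v)h'-\tfrac12a_1a_2 .
\end{aligned}
\end{equation}
Completing the square in $\xi$ gives
\[
\Phi=\big|\xi+\tfrac12(a_1\zeta+a_2rs)\big|^2+d|\zeta|^2+r\gamma|A|^2+rf\,\zeta\cdot s+r^3\big[(1-v)h-\tfrac14a_2^2\big].
\]

Put $x=\zeta\cdot s/r^2$. Choose an orthonormal basis whose first vector is parallel to $s$. Then $A_{11}=-rx$, and the other diagonal entries of $A$ sum to $r(v+x)$. Hence
\[
|\zeta|^2\ge r^3x^2,\qquad |A|^2\ge r^2\Big(x^2+\frac{(v+x)^2}{n-1}\Big).
\]
Since $d$ and $\gamma$ are positive, for any constant $\kappa$ we obtain
\begin{equation}\label{eq-quad}
\Phi-\kappa b_+^3\ \ge\ \frac{r^3}{n-1}\,(Q_2x^2+Q_1x+Q_0),
\end{equation}
where
\begin{gather*}
Q_2=(n-1)d+n\gamma>0,\qquad Q_1=(n-1)f+2\gamma v,\\
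Q_0=(n-1)\big[(1-v)h-\tfrac14a_2^2-\kappa v_+^3\big]+\gamma v^2 .
\end{gather*}

\subsection{Proof for $n=4$ and $n=6$}
Take $\kappa=1/16$ for $n=4$ and $\kappa=0.0135$ for $n=6$. We check that $R=4Q_0Q_2-Q_1^2$ is positive on each piece.

{\bf Piece I.} For $n=4$,
\begin{gather*}
Q_2=0.4125,\quad Q_1=-0.21+0.525w,\quad Q_0=0.0732-0.27w+0.2325w^2-0.1875w_+^3,\\
R=0.07668-0.225w+0.108w^2-0.309375w_+^3 .
\end{gather*}
For $n=6$,
\begin{gather*}
Q_2=0.6475,\quad Q_1=-0.35+0.795w,\quad Q_0=0.122-0.45w+0.3475w^2-0.0675w_+^3,\\
R=0.19348-0.609w+0.268w^2-0.174825w_+^3 .
\end{gather*}
In both cases, for $w\le0.3$, the first two terms of $R$ have a positive sum and the last two have a nonnegative sum.

{\bf Piece II.} Here $0\le w\le0.2$. For $n=4$,
\begin{gather*}
Q_2=2.46+2.8w,\qquad Q_1=0.672+1.92w+1.4w^2,\\
Q_0=0.0600375+0.045375w+1.03125w^2-0.6875w^3,\\
R=0.139185-1.46157w+5.0877w^2-0.591w^3-9.66w^4\ \ge\ 0.139-1.47w+4.5w^2 .
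\end{gather*}
For $n=6$,
\begin{gather*}
Q_2=4.06+4.2w,\qquad Q_1=0.996+2.59w+1.4w^2,\\
Q_0=0.07354625+0.025775w+1.74425w^2-1.3675w^3,\\
R=0.2023751-3.505117w+19.26274w^2-0.1568w^3-24.934w^4\ \ge\ 0.2-3.51w+18w^2 .
\end{gather*}
Both quadratic lower bounds have negative discriminant.

{\bf Piece III.} Here $w\ge0$. For $n=4$,
\begin{gather*}
Q_2=3.5+6w,\qquad Q_1=1.52+3.7w+3w^2,\\
Q_0=0.1746875+0.464375w+0.84875w^2+0.4125w^3,\\
R=0.135225-0.55425w+0.2175w^2+3.945w^3+0.9w^4\ \ge\ 0.135-0.56w+3.9w^3 .
\end{gather*}
For $n=6$,
\begin{gather*}
Q_2=5.3875+6w,\qquad Q_1=1.95625+2.9075w+2w^2,\\
Q_0=0.20953125+0.1785w+0.559205w^2+0.1675w^3,\\
R=0.688484375-2.50016875w+0.0563115w^2+5.400545w^3+0.02w^4\\
\ge\ 0.688-2.51w+5.4w^3 .
\end{gather*}
A cubic $c_0-c_1w+c_3w^3$ with $c_i>0$ is positive on $[0,\infty)$ if $27c_0^2c_3>4c_1^3$. For $n=4$ we have $27c_0^2c_3>1>4c_1^3$, and for $n=6$ we have $27c_0^2c_3>64>4c_1^3$.

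By \eqref{eq-quad}, $\Phi\ge\kappa b_+^3$ almost everywhere. Since $\E b=J$, Jensen's inequality gives $2D_3\ge\kappa J^3$. That is,
\begin{equation}\label{eq-46}
D_3\ge J^3/32\quad(n=4),\qquad D_3\ge0.00675\,J^3\ge J^3/12.172^2\quad(n=6).
\end{equation}
As $36\cdot0.00675>6/25$, these two cases are proved.

\subsection{Proof for $n=2,3,5$}
Both $J$ and $D_3$ are additive over independent blocks of coordinates. Applying \eqref{eq-46} to two independent copies of a planar $X$ gives $2D_3\ge(2J)^3/32$. This is the case $n=2$.

Next suppose that $D_3\ge J^3/\nu^2$ holds in dimension $n$, with $\nu\ge n$. Given $X$ in $\R^{n-1}$ and $t>0$, put $\lambda=J/(\nu-1)$. Since $J\le(n-1)/t$, we have $1/\lambda\ge t$. Append to $X$ an independent Gaussian coordinate of variance $1/\lambda-t$. Then
\[
D_3+\lambda^3\ge(J+\lambda)^3/\nu^2=\nu\lambda^3,
\]
so $D_3\ge J^3/(\nu-1)^2$ in dimension $n-1$. Now $(\sqrt{32}-1)^2<22$ and $11.172^2<125$. Thus \eqref{eq-46} gives the cases $n=3$ and $n=5$, and Theorem~\ref{th-3} is proved.\qed

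\section{Proof of $C_2(3,n)$ and $C_2(4,n)$ under a weaker condition}

\begin{theorem}\label{th-4}
Fix $t>0$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $-\nabla^2\log p_t$. Suppose that at each point of $\R^n$ at least one of the following holds:
\[
\text{\rm(i)}\ \ \lambda_1\ge-\frac2{\sigma^2+t};\qquad\qquad \text{\rm(ii)}\ \ n\ge2\ \text{ and }\ \lambda_1+\lambda_2\ge0 .
\]
Then $D_3\ge G_3$ and $D_4\ge G_4$ at time $t$.
\end{theorem}

When $A\succeq0$, the term $W$ of Section 2.3 is nonnegative, and the theorem follows directly from the known formulas. The issue is to control $W$ when $A$ has negative eigenvalues. The next lemma does this with no assumption on $p_t$.

\begin{lemma}\label{lm-psi}
Let $\psi_3(x)=x^3$ and $\psi_4(x)=x_+^4-\frac{25}{96}x_-^4$. Then $D_m\ge\frac{(m-1)!}2\,\E\tr\psi_m(A)$ for $m=3,4$.
\end{lemma}

\begin{proof}
For $m=3$ use \eqref{eq-D3}. For $m=4$, let $B,B'$ be symmetric matrices with eigenvalues $\mu_i,\mu'_j$ and orthonormal eigenvectors $e_i,e'_j$. For any function $g$,
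\[
\langle g(B)-g(B'),B-B'\rangle=\sum_{i,j}(g(\mu_i)-g(\mu'_j))(\mu_i-\mu'_j)(e_i\cdot e'_j)^2 .
\]
Hence the locally Lipschitz map $B\mapsto B_+^2$ is monotone, and Lemma~\ref{lm-con} gives
\[
\E\langle A_+^2,LA\rangle=-\E\textstyle\sum_k\langle\partial_k(A_+^2),\partial_kA\rangle\le0 .
\]
Insert $A^2=A_+^2+A_-^2$ in \eqref{eq-D4} and complete the square:
\[
2D_4\ge\E\Big[\big|LA-\tfrac{11}4A_-^2\big|^2+6\tr A_+^4-\tfrac{25}{16}\tr A_-^4\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-4}]
Let $m\in\{3,4\}$, $\lambda=1/(\sigma^2+t)$ and $\tau(x)=\lambda^m+m\lambda^{m-1}(x-\lambda)$. We first check that $\psi_m\ge\tau$ on $[-2\lambda,\infty)$. For $m=3$ the difference is $(x-\lambda)^2(x+2\lambda)$. For $m=4$ the difference is nonnegative on $[0,\infty)$ by convexity. On $[-2\lambda,0]$ it is concave, with endpoint values $\frac{41}6\lambda^4$ and $3\lambda^4$.

So $\sum_i\psi_m(\lambda_i)\ge\sum_i\tau(\lambda_i)$ wherever (i) holds. Elsewhere $\lambda_1<0$ and $\lambda_2\ge|\lambda_1|$. Then
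\[
\psi_m(\lambda_1)+\psi_m(\lambda_2)\ge\lambda_2^m-|\lambda_1|^m\ge(\lambda_1+\lambda_2)^m\ge2\Big(\frac{\lambda_1+\lambda_2}2\Big)^m\ge\tau(\lambda_1)+\tau(\lambda_2),
\]
and the remaining eigenvalues are positive, so the same inequality holds. By \eqref{eq-J},
\[
\E\tr\psi_m(A)\ge n\lambda^m+m\lambda^{m-1}(J-n\lambda)\ge n\lambda^m .
\]
Lemma~\ref{lm-psi} completes the proof.
\end{proof}

\begin{remark}\rm
If $X$ is uniform on $\{\pm1\}^n$, then (i) holds for $t\ge1/\sqrt3$, although $p_t$ has $2^n$ local maxima for $t<1$. For $n=2$, condition (ii) only asks that $\Delta\log p_t\le0$.
\end{remark}

\section{The lower bound for all $m$ and $n$}

In this section $\eps=\min(1,\sigma^2/t)$ and $\Lambda=n+\log(1/\eps)$. The letters $K$ and $c$ denote positive constants that depend only on the order of differentiation and may change from line to line.

\begin{theorem}\label{th-all}
For each $m\ge1$ there are positive constants $K_m,c_m,\Lambda_m$, depending only on $m$, such that the following hold for all $n\ge1$ and $\sigma,t>0$.
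\begin{enumerate}
\item[\rm(a)] Every $X$ with $\E|X-\E X|^2=n\sigma^2$ satisfies
\[
t^m|D_m-G_m|\le K_m\,n\eps\,\Lambda^{(m-1)/2}.
\]
\item[\rm(b)] If $m\ge3$ and $\Lambda\ge\Lambda_m$, there is an $X$ with $\Cov X=\sigma^2I_n$ such that
\[
t^m(D_m-G_m)\le-c_m\,n\eps\,\Lambda^{(m-1)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
If $t\ge Kn^{(m-1)/2}\sigma^2$, then $D_m\ge G_m/2$ for every $X$. So $C_3(m,n)$ holds at such times for all $n\ge2$. Conversely, let $m\ge3$, $n\ge K$ and $t\le c\,n^{(m-1)/2}\sigma^2$. Then $D_m<0$ for some $X$ with $\Cov X=\sigma^2I_n$.
\end{corollary}

\begin{proof}
For $t\ge\sigma^2$ we have $t^mG_m\ge n/2^{m+1}$. Also $\eps\Lambda^{(m-1)/2}\to0$, uniformly in $n$, as $\eps n^{(m-1)/2}\to0$. So (a) gives the first claim. The second follows from (b) and $t^mG_m\le n(m-1)!/2$.
\end{proof}

\subsection{Reduction to the mutual information}
Let $I(t)=I(X;X_t)=H(X_t)-\frac n2\log(2\pi et)$ and $M(t)=\E|X-\E[X|X_t]|^2$. From $s(X_t)=-\E[Z_t|X_t]/t$ we get $t^2J=nt-M$. Hence
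\begin{gather}
I'(t)=-\frac{M(t)}{2t^2},\label{eq-IM}\\
t^m(D_m-G_m)=(-1)^{m+1}t^mI^{(m)}(t)+\frac{n(m-1)!}2\Big[1-\Big(1+\frac{\sigma^2}t\Big)^{-m}\Big].\label{eq-DI}
\end{gather}
The last term of \eqref{eq-DI} lies in $[0,Kn\eps]$. Both sides of \eqref{eq-DI}, and $\eps$, are invariant under translations of $X$ and under the scaling $(X,t)\mapsto(aX,a^2t)$.

\subsection{Proof of Theorem \ref{th-all}(a)}
We may take $t=1$ and $\E X=0$. By \eqref{eq-IM} and \eqref{eq-DI}, it suffices to prove the following.

\begin{lemma}\label{lm-M}
For every $j\ge0$, $|M^{(j)}(1)|\le Kn\eps\Lambda^{j/2}$.
\end{lemma}

\begin{proof}
The estimators $0$ and $X_t$ show that $M(1)\le n\eps$. Let $\mu$ be the law of $X$ and $\varphi$ the standard Gaussian density. Consider the two kernels
\[
\omega^0_t(x,y)=\varphi(y-x/\sqrt t),\qquad \omega^1_t(x,y)=t^{-n/2}\varphi\big((y-x)/\sqrt t\big).
\]
For either kernel write $\bar\omega_t(y)=\int\omega_t(x,y)\mu(\d x)$. A variance is half the mean squared distance between two independent copies, so
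\begin{equation}\label{eq-rep}
2M(t)=\iint|x_1-x_2|^2\left(\int\frac{\omega_t(x_1,y)\,\omega_t(x_2,y)}{\bar\omega_t(y)}\,\d y\right)\mu(\d x_1)\mu(\d x_2).
\end{equation}
The substitution $y\mapsto\sqrt t\,y$ shows that the inner integral is the same for both kernels. We may therefore choose the kernel according to $x_1$. Put $\rho=5\sqrt\Lambda$. We use $\omega^0$ when $|x_1|\le3\rho$ and $\omega^1$ otherwise.

With $z=y-x$, define
\[
S^0(x,z)=|x|+|x\cdot z|,\qquad S^1(x,z)=\sqrt n+\big||z|^2-n\big| .
\]
At $t=1$, the first $t$-derivatives of $\log\omega^0$ and $\log\omega^1$ are $-x\cdot z/2$ and $(|z|^2-n)/2$. The higher ones are at most $K(|x|^2+|x\cdot z|)$ and $K(n+|z|^2)$ in absolute value. Consequently, at $t=1$,
\begin{equation}\label{eq-ker}
|\partial_t^l\omega^a|\le K(1+S^a)^l\,\omega^a\qquad(a=0,1,\ \ 0\le l\le j).
\end{equation}

Let $Y=X+Z$ with $Z$ an independent standard Gaussian vector. Given $Y$, draw $X^{(1)},X^{(2)},X^{(3)}$ independently from the conditional law of $X$, and put $Z^{(i)}=Y-X^{(i)}$. Each pair $(X^{(i)},Z^{(i)})$ has the law of $(X,Z)$. Let $S_i=S^0(X^{(i)},Z^{(i)})$ if $|X^{(1)}|\le3\rho$, and $S_i=S^1(X^{(i)},Z^{(i)})$ otherwise.

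Differentiate the integrand of \eqref{eq-rep} $j$ times. This multiplies it by a linear combination of products, of total order $j$, of the ratios $\partial_t^l\omega/\omega$ at $x_1$ and $x_2$ and the ratios $\partial_t^l\bar\omega/\bar\omega$. The latter are conditional means of $\partial_t^l\omega/\omega$. By \eqref{eq-ker} and the inequalities of Jensen and Young,
\[
|M^{(j)}(1)|\le K\,\E\Big[|X^{(1)}-X^{(2)}|^2\sum_{i=1}^3(1+S_i)^j\Big].
\]
We have $|x|\le S^0$, $|z|\le S^1$ and $X^{(1)}-X^{(2)}=Z^{(2)}-Z^{(1)}$. So $|X^{(1)}-X^{(2)}|\le S_1+S_2$ for either kernel, and
\begin{equation}\label{eq-MS}
|M^{(j)}(1)|\le K\Big(M(1)+\sum_{i=1}^3\E S_i^{j+2}\Big).
\end{equation}
Put $Z^*=\max_i|Z^{(i)}|$. Then $|X^{(i)}-X^{(1)}|\le2Z^*$, and so $S_i\le K(\rho+Z^*)^2$. The analogous bounds hold locally uniformly in $t$. By Fubini's theorem, they justify the differentiation of \eqref{eq-rep}.

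Suppose first that $Z^*\le\rho$. If $\omega^0$ is used then $|X^{(i)}|\le5\rho$, and if $\omega^1$ is used then $|X^{(i)}|>\rho$. Since $X$ and $Z$ are independent,
\begin{align*}
\E[S_i^{j+2};Z^*\le\rho]&\le\E[S^0(X,Z)^{j+2};|X|\le5\rho]+\E[S^1(X,Z)^{j+2};|X|>\rho]\\
&\le K\,\E[|X|^{j+2};|X|\le5\rho]+Kn^{(j+2)/2}\,\P(|X|>\rho)\\
&\le K\rho^j\,\E\min(|X|^2,\rho^2)\ \le\ Kn\eps\Lambda^{j/2}.
\end{align*}
In the last step we used $\E|X|^2=n\eps$ if $\sigma\le1$, and $\rho^2=25n\eps$ if $\sigma>1$.

For the complementary event, $\P(Z^*>\rho)\le3\cdot2^{n/2}e^{-\rho^2/4}\le3e^{-4\Lambda}$. The Cauchy--Schwarz inequality gives
\[
\E[S_i^{j+2};Z^*>\rho]\le K\Lambda^{j+2}e^{-2\Lambda}\le Ke^{-\Lambda}\le K\eps .
\]
The lemma now follows from \eqref{eq-MS}.
\end{proof}

\subsection{Proof of Theorem \ref{th-all}(b)}
We construct laws for which $I(t)$ has a corner, rounded off on a scale of at most about $\Lambda^{-1/2}$. Such a corner forces each derivative of order at least three to take large values of both signs.

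\begin{lemma}\label{lm-corner}
Let $m\ge3$, $\alpha,\beta>0$, $\ell=2^{m+1}\beta/\alpha$, $T\ge(2m\ell)^2$ and $t_j=1+j\ell/\sqrt T$. Suppose that $g$ is smooth on $[\frac12,\frac32]$ and that $|g(t_j)+\alpha\ell j_+|\le\beta$ for all integers $|j|\le m$. Then for some $t_*\in[\frac12,\frac32]$,
\[
(-1)^{m+1}g^{(m)}(t_*)\le-\tfrac12\alpha\ell^{1-m}\,T^{m/2}.
\]
\end{lemma}

\begin{proof}
The $m$th forward difference of $j\mapsto j_+$ equals $1$ at $j=1-m$ and $-(m-2)$ at $j=2-m$. The errors change an $m$th difference by at most $2^m\beta=\alpha\ell/2$. So one $m$th difference of $g(t_j)$ is at most $-\alpha\ell/2$, and another is at least $\alpha\ell/2$. Each equals $(\ell/\sqrt T)^m$ times a value of $g^{(m)}$.
\end{proof}

We claim that for $\Lambda$ large there are $X$ and $t_*\in[\frac12,\frac32]$ with
\begin{equation}\label{eq-claim}
\Cov X\preceq\tfrac\eps2I_n,\qquad (-1)^{m+1}I^{(m)}(t_*)\le-c\,n\eps\Lambda^{(m-1)/2}.
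\end{equation}
While proving this, we keep $\eps$ and $\Lambda$ fixed and let $t$ range over $[\frac12,\frac32]$. By Chernoff's bound there is an absolute constant $\eta>0$ such that, for all $u\in\{\pm1\}^n$,
\begin{equation}\label{eq-test}
\P\big(|Z_t|^2>n(t+\tfrac12)\big)\le e^{-4\eta n},\qquad \P\big(|u+Z_t|^2\le n(t+\tfrac12)\big)\le e^{-4\eta n}.
\end{equation}

{\bf Case 1: $\log(1/\eps)\ge\eta n$.} Choose $T\ge1$ with $4Te^{-T}=\eps$, and put $q=e^{-T}$. Then $T\ge\log(1/\eps)\ge c\Lambda$. Let the real random variable $V$ equal $\sqrt{2T}$ with probability $q$, and $0$ otherwise. Thus $\E V^2=\eps/2$.

Its mutual information $I_V(t)$ is at most its entropy, which is at most $qT+q$. It is also at most $\E V^2/(2t)=qT/t$. For a lower bound, write $I_V$ as the average relative entropy of the conditional output law with respect to the output law. Keeping only the term with $V\ne0$ gives
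\[
I_V(t)\ge q\,\E\big[-\log(q+(1-q)e^{-\iota})\big]\ge q\big(\E\min(T,\iota)-\log2\big),
\]
where the log-likelihood ratio $\iota$ has law $N(T/t,2T/t)$. Therefore
\[
|I_V(t)-qT\min(1,1/t)|\le3q\sqrt T .
\]
For large $T$, Lemma~\ref{lm-corner} applies to $g=(I_V-qT)/(q\sqrt T)$ with $\alpha=1$ and $\beta=4$. It gives $(-1)^{m+1}I_V^{(m)}(t_*)\le-c\,\eps T^{(m-1)/2}$. A vector of $n$ independent copies of $V$ satisfies \eqref{eq-claim}.

{\bf Case 2: $\log(1/\eps)<\eta n$.} Now $n\ge c\Lambda$ is large. Let $\chi(t)$ be the mutual information of a uniform random sign in noise of variance $t$. This is the capacity for inputs $\pm1$. It is smooth, and $\chi'<0$ by \eqref{eq-IM}. Draw $N=\lceil e^{n\chi(1)}\rceil$ codewords independently and uniformly from $\{\pm1\}^n$. For a fixed code, let $U$ be the codeword with a uniformly chosen index. For every code, the gap
\[
\Gamma(t)=\min(n\chi(t),\log N)-I_U(t)
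\]
is nonnegative.

To bound its mean over codes, apply Jensen's inequality to the $N-1$ codewords that were not sent. This yields
\[
\E_{\rm code}I_U(t)\ge\E\big[-\log(N^{-1}+e^{-\iota})\big]\ge\E\min(\iota,\log N)-\log2 .
\]
Here $\iota$ is the information density of the uniform input on $\{\pm1\}^n$. It is a sum of $n$ independent terms of mean $\chi(t)$ and bounded variance. Thus $\E_{\rm code}\Gamma(t)\le K\sqrt n$. Also $\E_{\rm code}\big|\E[UU^T]-I_n\big|^2\le n^2/N$, which tends to $0$.

By Markov's inequality there is a constant $\beta_0$, depending only on $m$, with the following property. For large $n$ and any $2m+1$ times in $[\frac12,\frac32]$, some code has $\E[UU^T]\preceq2I_n$ and $\Gamma\le\beta_0\sqrt n$ at all these times. Fix such a code for the times $t_j$ of Lemma~\ref{lm-corner}, with $T=n$, $\alpha=-\chi'(1)$ and $\beta=\beta_0+1$.

Let $X=BU$, where $B$ is an independent Bernoulli variable with mean $q=\eps/4$. Then $\Cov X\preceq\frac\eps2I_n$. With $H$ denoting discrete entropy, the chain rule gives
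\[
I(t)=H(B)-H(B|X_t)+qI_U(t).
\]
By \eqref{eq-test} and Fano's inequality, $H(B|X_t)\le2e^{-2\eta n}\le q$ for large $n$. Taylor's formula gives
\[
\min(n\chi(t_j),\log N)=n\chi(1)-\alpha\ell j_+\sqrt n+O(1),
\]
with an implied constant depending only on $m$. So for large $n$, Lemma~\ref{lm-corner} applies to
\[
g=\frac{I-H(B)-qn\chi(1)}{q\sqrt n}.
\]
It gives $(-1)^{m+1}I^{(m)}(t_*)\le-c\,\eps n^{(m+1)/2}$, which proves \eqref{eq-claim}.

{\bf Adjusting the covariance.} Return to the given $\sigma$ and $t$, and put $\sigma_*^2=t_*\sigma^2/t\ge\eps/2$. Center the vector $X$ of \eqref{eq-claim}. For $0<a<1$, mix its law, with weight $1-a$, with the centered Gaussian law of covariance
\[
a^{-1}\big(\sigma_*^2I_n-(1-a)\Cov X\big).
\]
The mixture has covariance $\sigma_*^2I_n$. By the chain rule, its mutual information differs from $(1-a)I$ on $[\frac12,\frac32]$ by at most the binary entropy of $a$ plus $\frac{an}2\log(1+2\sigma_*^2/a)$. It therefore tends to $I$ uniformly as $a\to0$.

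By part (a), the derivatives of each order are bounded uniformly in $a$. The Arzel\`a--Ascoli theorem shows that the $m$th derivatives converge too. Thus for small $a$ the mixture satisfies the second inequality of \eqref{eq-claim}, with $c$ halved. Rescale it by $\sqrt{t/t_*}$ and use \eqref{eq-DI} to get
\[
t^m(D_m-G_m)\le Kn\eps-c\,n\eps\Lambda^{(m-1)/2}.
\]
For large $\Lambda$ this is the assertion of (b).\qed

\section{Conclusion}

The log-concave condition in the results of~\cite{GYG} can be dropped at order three, where $C_3(3,n)$ holds for $2\le n\le6$. At orders three and four, a one-sided bound on the Hessian of $\log p_t$ already gives McKean's sharp inequality in every dimension. At every order $m\ge3$, the worst deficit in McKean's inequality has size $n\eps\Lambda^{(m-1)/2}t^{-m}$ once $\Lambda$ is large.

Guo, Yuan and Gao suggested a lower bound equal to $G_m$ times a nonnegative factor depending on $n$. By Corollary~\ref{cor}, for general $X$, $m\ge3$ and large $n$, no such bound holds at all times. The factor $\frac12$ becomes valid at a time of order $n^{(m-1)/2}\sigma^2$.

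We have not decided whether $C_3(4,2)$ holds at all times with no condition on $p_t$. We also leave open the largest dimension in which $C_3(3,n)$ holds for every $X$, and the best constants $\theta_n$.

\end{document}
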